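\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath,booktabs,enumerate}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:}\enspace#1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dc}{d_{\mathrm{cop}}}

\begin{document}
\mainmatter
\title{On distances between dependent random variables: a classification by copula and margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On distances between dependent random variables}
\institute{}
\maketitle

\begin{abstract}
To cluster financial time series, Marti, Nielsen, Donnat and Andler proposed a distance which adds a Spearman term to a Hellinger term, and asked for a geometry of dependent random variables. We determine all the distances which share its four basic properties: they are determined by the joint law, invariant under increasing changes of scale, given by a scalar product, and continuous. For random vectors of any dimension, such a distance is a double series. Its term of order $(m,n)$ involves $m$ independent copies of the copula transform and $n$ square roots of marginal densities. The proof includes a description of all continuous unitary representations of the group of absolutely continuous homeomorphisms of the interval. For univariate series we deduce a dichotomy, decided by a single value of the distance. Either the distance ignores the margins, and $O(\log N)$ observations suffice to cluster $N$ separated series whatever their law. Or it dominates a Hellinger distance between distorted margins, and no number of observations suffices uniformly, even for three series. We also examine the splitting of distances into copula and marginal parts, and distances built on the linkage function.
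\keywords{clustering; financial time series; copula; Hellinger distance; Hilbertian distance; unitary representation}
\end{abstract}

\section{Distances for clustering dependent assets}

Under the random walk hypothesis, the return of an asset is a random variable of which we see $T$ independent observations. Two assets can then differ in two ways: they may fail to move together, and their returns may have different distributions. Marti, Nielsen, Donnat and Andler \cite{source}, following \cite{donnat}, account for both with
\begin{equation}
d_\theta^2(X,Y)=\theta\,\frac{1-\rho_S(X,Y)}{2}+(1-\theta)\,d_0^2(F,G).
\end{equation}
Here $\rho_S$ is Spearman's coefficient, and $d_0^2(F,G)=\frac12\int(\sqrt f-\sqrt g)^2$ is the squared Hellinger distance between the margins. This distance does not change when both variables undergo the same increasing transformation, for instance from returns to log-returns. It also comes from a scalar product, as Ward's method, $k$-means and kernel methods require. Two questions remain:
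\begin{enumerate}[(i)]
\item which other distances have these properties? The paper \cite{source} closes with a call for a geometry of the (copula, margins) representation, for variables and for vectors;
\item can one of them see the margins and still be estimated reliably? The guarantee of \cite{source}, that $T$ of order $\log N$ suffices to cluster $N$ assets, concerns correlations only.
\end{enumerate}

Section~\ref{sec:class} answers question (i) by a formula which produces all such distances (Theorem~\ref{thm:main}). Section~\ref{sec:beyond} deduces that the answer to question (ii) is negative, unless the class of margins is restricted (Theorems~\ref{thm:dich} and~\ref{thm:free}). It then turns to three proposals of \cite{source}: dependence coefficients based on transport, divergences which split into copula and margins, and the linkage function.

\section{On the classification of scale-free Hilbertian distances}\label{sec:class}

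The selection of a geometry by its invariance goes back to \v{C}encov's characterization of the Fisher metric \cite{cencov}, extended in \cite{ajls}. Bauer, Bruveris and Michor \cite{bbm} show that invariance under diffeomorphisms suffices on closed manifolds of dimension at least two, and that uniqueness fails in dimension one. Fuglede \cite{fuglede} describes the homogeneous Hilbertian metrics on the half-line. Hein and Bousquet \cite{hein} integrate them into distances between densities, which are terms of order $(0,1)$ below. These works compare two distributions rather than two dependent variables, and they assume a Riemannian or an integral form. We assume neither.

Three results from representation theory are closer to our method. Neretin \cite{neretin} described the unitary representations of the group of measure-preserving transformations. For univariate variables with a fixed margin, Proposition~\ref{prop:cop} is essentially his theorem; we give a direct proof which lets the laws vary. Representations of diffeomorphism groups on finite configurations were studied by Vershik, Gelfand and Graev \cite{vgg}. Theorem~\ref{thm:rep} shows that the absolutely continuous group has no others. Megrelishvili \cite{megrelishvili} proved that the group of all increasing homeomorphisms of the interval, with the uniform topology, has no nontrivial continuous unitary representation. This is a qualitative precursor of our answer to question (ii).

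\medskip
\textbf{Notations}
\begin{itemize}
\item $\Omega=[0,1)$, with Lebesgue measure, is the probability space
\item $\cV$ is the set of random vectors in $\R^p$ each of whose coordinates has a density
\item $F=(F_1,\dots,F_p)$ and $f=(f_1,\dots,f_p)$ are the marginal cdfs and densities of $X$
\item $U=F(X)$ is the copula transform, so that $X=F^{-1}(U)$, and $C$ is its law
\item $G,g,V,C'$ are the same objects for $Y$, and $\|f-g\|_1=\sum_j\|f_j-g_j\|_1$
\item $\gamma$ is the law of $(U,V)$, and $(U^t,V^t)$, $t\ge1$, are independent copies of $(U,V)$
\item for $n\in\mathbb N^p$ and an interval $J$, $\Delta_n(J)$ is the set of arrays $x=(x_{jk})$ in $J$ with $x_{j1}<\dots<x_{jn_j}$ for each $j$; it carries Lebesgue measure
\item $|n|=\sum_jn_j$, $\Delta_n=\Delta_n((0,1))$, and $\Delta_0(J)$ is a point of mass one.
\end{itemize}

\subsection{Admissible distances}

\textbf{Admissible distance.} A pseudo-distance $d$ on $\cV$ is admissible if it is
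\begin{enumerate}[({A}1)]
\item \emph{law-determined}: $d(X,Y)$ depends only on the law of $(X,Y)$;
\item \emph{scale-free}: $d(h(X),h(Y))=d(X,Y)$ whenever $h$ acts on each coordinate by an increasing $C^\infty$ diffeomorphism $h_j$ of $\R$;
\item \emph{Hilbertian}: $d(X,Y)=\|\Psi(X)-\Psi(Y)\|$ for some map $\Psi$ into a Hilbert space;
\item \emph{continuous}: $d(X_k,X)\to0$ whenever $X_k\to X$ in probability and the marginal densities converge in $L^1$.
\end{enumerate}

By (A1) we may write $d(X,Y)=D(\gamma,F,G)$, where $\gamma$ ranges over the weakly compact set of $2p$-variate copulas. Under (A1) and (A4), $D$ is \emph{jointly continuous} for weak convergence of $\gamma$ and $L^1$ convergence of the densities. Indeed, Skorokhod's theorem realizes $\gamma_k\to\gamma$ by $(U_k,V_k)\to(U,V)$ almost surely. Then $F_k^{-1}(U_k)\to F^{-1}(U)$ and $G_k^{-1}(V_k)\to G^{-1}(V)$ almost surely, and the triangle inequality concludes.

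\subsection{The (copula, margins) expansion}

\textbf{Twisted square roots.} A twist of order $n$ is a strongly continuous unitary representation $\sigma$ of the multiplicative group $(0,\infty)^{|n|}$ on a complex Hilbert space $\cK$. By the spectral theorem, it is a superposition of characters $a\mapsto\prod a_{jk}^{is_{jk}}$. For $x\in\Delta_n(\R)$ put $F(x)=(F_j(x_{jk}))$, $f(x)=(f_j(x_{jk}))$ and $J_F(x)=\prod f_j(x_{jk})$. For $\Phi\in L^2(\Delta_n;\cK)$ define
\begin{equation}\label{eq:R}
(R_F\Phi)(x)=J_F(x)^{1/2}\,\sigma(f(x))\,\Phi(F(x)),
\end{equation}
with value $0$ where $J_F=0$. For $n=0$, $R_F$ is the identity.

By a change of variables, $R_F$ is an isometry into $L^2(\Delta_n(\R);\cK)$. It is strongly continuous in $f\in L^1$. To check this, it suffices to take $\Phi$ continuous with compact support and $f_k\to f$ almost everywhere. Then $R_{F_k}\Phi\to R_F\Phi$ almost everywhere with constant norm, hence in $L^2$.

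\begin{theorem}\label{thm:main}
A pseudo-distance $d$ on $\cV$ is admissible if and only if
\begin{equation}\label{eq:main}
d^2(X,Y)=\sum_{m\ge0}\sum_{n\in\mathbb N^p}\E\big\|R_F\Phi^{C}_{m,n}(U^1,\dots,U^m;\cdot)-R_G\Phi^{C'}_{m,n}(V^1,\dots,V^m;\cdot)\big\|^2
\end{equation}
for some twists $(\sigma_{m,n},\cK_{m,n})$ of order $n$, and some coefficients indexed by the $p$-variate copulas $C$, such that:
\begin{enumerate}[(a)]
\item $\Phi^C_{m,n}\in L^2\big(C^{\otimes m};L^2(\Delta_n;\cK_{m,n})\big)$ has mean zero in each of its first $m$ arguments, and $\sum_{m,n}\|\Phi^C_{m,n}\|^2<\infty$;
\item the map $U\mapsto(\Phi^{C}_{m,n}(U^1,\dots,U^m;\cdot))_{m,n}\in\bigoplus_{m,n}L^2(\Omega^m\times\Delta_n;\cK_{m,n})$ is continuous for convergence in probability.
\end{enumerate}
\end{theorem}

For $p=1$ there is only one copula $C$, and we drop the superscript. Condition (b) then follows from (a), by approximation with continuous functions. So the admissible distances between random variables are given by arbitrary square-summable families $(\Phi_{m,n})$. Table~\ref{tab:ex} lists some of them. The centring in (a) is only a normalization, since the Hoeffding decomposition splits any coefficient into centred ones.

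\begin{table}
\centering
\caption{Examples for $p=1$. The twist is trivial except in the last line, where $\sigma(a,b)=a^{is}b^{it}$ and $q_s=f^{1/2+is}g^{1/2-is}$. Kendall's coefficient is shown before centring.}\label{tab:ex}
\begin{tabular}{c@{\quad}l@{\quad}l}
\toprule
$(m,n)$ & $\Phi(u^1,\dots,u^m;x)$ & $d^2(X,Y)$\\
\midrule
$(1,0)$ & $\sqrt3\,(u^1-\frac12)$ & $(1-\rho_S)/2$\\
$(2,0)$ & $\frac12\,\mathrm{sign}(u^1-u^2)$ & $(1-\tau)/2$\\
$(0,1)$ & $1/\sqrt2$ & $d_0^2(F,G)$\\
$(0,1)$ & $\sqrt{kx^{k-1}/2}$ & $d_0^2(F^k,G^k)$, which compares upper tails\\
$(1,1)$ & $\sqrt3\,(u^1-\frac12)$ & $(1-\rho_S\int\sqrt{fg})/2$\\
$(0,2)$ & $1$ & $1-2\,\mathrm{Re}\iint_{x<y}q_s(x)q_t(y)\,dx\,dy$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[of sufficiency]
Properties (A1) and (A3) are visible on \eqref{eq:main}. Replacing $X$ by $h(X)$ leaves $U$ unchanged and replaces $R_F$ by $R_{h^{-1}}R_F$, where $R_{h^{-1}}$ is the unitary operator of $L^2(\Delta_n(\R);\cK)$ defined as in \eqref{eq:R}. This gives (A2). If $X_k\to X$ as in (A4), then $F_k\to F$ uniformly, so $U_k\to U$ in probability. Condition (b) and the strong continuity of $R_F$ give (A4). \qed
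\end{proof}

Necessity is proved in the next three subsections, where $d$ is a fixed admissible distance.

\subsection{From a distance to a kernel}

We identify $\R$ with $(0,1)$ through the Gaussian cdf. This affects neither the axioms nor formula \eqref{eq:main}. Let $\Gamma$ be the group of $p$-tuples of increasing homeomorphisms of $[0,1]$ which are absolutely continuous together with their inverses. We equip it with the distance $\|\varphi'-\chi'\|_1$. Its elements are exactly the margins whose densities are positive almost everywhere. They are dense among all margins, so it suffices to prove \eqref{eq:main} on the set $\cV^\circ$ of vectors with margins in $\Gamma$.

For fixed $F$, the map $h\mapsto F\circ h$ is continuous on $\Gamma$: this is the strong continuity of $R_h$, with trivial twist, applied to each $\sqrt{f_j}$. Smooth diffeomorphisms are dense in $\Gamma$, so (A2) extends to
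\begin{equation}\label{eq:inv}
D(\gamma,F\circ h,G\circ h)=D(\gamma,F,G),\qquad h\in\Gamma.
\end{equation}

\textbf{Representations.} A representation of $\Gamma$ is a family of unitary operators on a complex Hilbert space with $\pi(\varphi\circ\chi)=\pi(\chi)\pi(\varphi)$. This is the order satisfied by \eqref{eq:R}. It is continuous if $\varphi\mapsto\pi(\varphi)\xi$ is continuous for every vector $\xi$.

\begin{proposition}\label{prop:ker}
One can choose $\Psi:\cV^\circ\to H$, bounded by a constant $b$, and a representation $\pi$ of $\Gamma$ on $H$, such that $\Psi(X)=\pi(F)\Psi(U)$ and $\langle\Psi(X),\Psi(Y)\rangle$ is a jointly continuous function $K(\gamma,F,G)$. Moreover,
\begin{equation}\label{eq:mod}
\|\pi(F)\Psi(U)-\pi(G)\Psi(U)\|\le\omega(\|f-g\|_1),
\end{equation}
where $\omega$ does not depend on $U$, and $\omega(\eta)\to0$ as $\eta\to0$.
\end{proposition}

\begin{proof}
Let $\omega(\eta)$ be the supremum of $d(F^{-1}(U),G^{-1}(U))$ over all $U$ and all $F,G\in\Gamma$ with $\|f-g\|_1\le\eta$. Composition with $G^{-1}$ preserves $\|f-g\|_1$, so by \eqref{eq:inv} we may take $G=\id$. Joint continuity and the compactness of the set of copulas give $\omega(\eta)\to0$.

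The segment from $F$ to $G$ lies in $\Gamma$ and has length at most $2p$. Cutting it into short pieces shows that $d(F^{-1}(U),G^{-1}(U))$ is bounded. So is $D(\gamma,G,G)=D(\gamma,\id,\id)$, by compactness. Hence $d$ is bounded.

Take a real embedding $\Psi$ and restrict to the closed affine hull of $\Psi(\cV^\circ)$. Place the origin at the centre of the smallest ball containing $\Psi(\cV^\circ)$, which is unique. A bijection of $\cV^\circ$ which preserves $d$ induces an affine isometry fixing this centre, that is, an orthogonal operator. After complexification, the bijections $X\mapsto F^{-1}(X)$ define $\pi(F)$, and \eqref{eq:mod} holds.

The same remark applies to $X\mapsto X\circ\tau$, where $\tau$ is a measure-preserving bijection of $\Omega$. If $X$ and $X'$ have the same law, matching the preimages of small cubes gives $\tau_k$ with $X\circ\tau_k\to X'$ in probability. Thus $\|\Psi(X)\|=\|\Psi(X')\|$. By polarization, the scalar product depends only on $(\gamma,F,G)$. It is jointly continuous by the argument given for $D$. \qed
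\end{proof}

\subsection{Expansion in the copula}

\textbf{The rank vector of a sample.} Let $u=(u^1,\dots,u^T)$ be points of $[0,1]^p$ without ties, and let $r^t_j$ be the rank of $u^t_j$ among $u^1_j,\dots,u^T_j$. Define a random vector $U_u$ on $\Omega$ by
\[
(U_u)_j\Big(\frac{t-1+w}{T}\Big)=\frac{r^t_j-1+w}{T},\qquad 1\le t\le T,\quad 0\le w<1.
\]
Its margins are uniform. For a sample $(u,v)$ of size $T$ from $\gamma$, let $\gamma_T$ be the law of $(U_u,U_v)$. This is a version of the empirical copula. By the Glivenko--Cantelli theorem, $\gamma_T\to\gamma$ weakly, almost surely.

Let $L_C$ be the space of real functions of mean zero in $L^2(C)$.

\begin{proposition}\label{prop:cop}
There are continuous representations $(\pi_m,H_m)$ of $\Gamma$ and elements $\theta^C_m\in L_C^{\otimes m}\otimes H_m$, with $\sum_m\|\theta_m^C\|^2\le b^2$, such that
\begin{equation}\label{eq:cop}
K(\gamma,F,G)=\sum_{m\ge0}\E\big\langle\pi_m(F)\theta^C_m(U^1,\dots,U^m),\ \pi_m(G)\theta^{C'}_m(V^1,\dots,V^m)\big\rangle.
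\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: finite samples.} Put $\beta_T(u)=\Psi(U_u)$. This function takes finitely many values. As for Bernstein polynomials, dominated convergence gives
\begin{align}
K(\gamma,F,G)&=\lim_T\E\,K(\gamma_T,F,G)\nonumber\\
&=\lim_T\E\big\langle\pi(F)\beta_T(U^1,\dots,U^T),\ \pi(G)\beta_T(V^1,\dots,V^T)\big\rangle.\label{eq:bern}
\end{align}
Take the Hoeffding decomposition \cite{hoeffding} of $\beta_T$ under $C^{\otimes T}$. It reads $\beta_T=\sum_S\beta^C_{T,S}$, where $S\subset\{1,\dots,T\}$ and $\beta^C_{T,S}$ depends only on the arguments in $S$ and is centred in each. Decompose the second factor of \eqref{eq:bern} in the same way under $C'^{\otimes T}$. Terms with $S\ne S'$ vanish, by integrating over an index which lies in only one of the two sets.

Collect the terms with $|S|=m$ into $\theta^C_{T,m}\in L_C^{\otimes m}\otimes H_{T,m}$, where $H_{T,m}=\bigoplus_{|S|=m}H$ and $\pi$ acts on each summand. The expectation in \eqref{eq:bern} now has the form \eqref{eq:cop}. By orthogonality and \eqref{eq:mod},
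\begin{equation}\label{eq:bounds}
\sum_m\|\theta^C_{T,m}\|^2\le b^2,\qquad\|(\pi(F)-\pi(G))\theta^C_{T,m}\|\le\omega(\|f-g\|_1).
\end{equation}

\emph{Step 2: the limiting coefficients.} Fix a free ultrafilter on the integers $T$. Let $\widehat H_m$ be the ultraproduct of the $H_{T,m}$: the Hilbert space of bounded sequences, with the limit of the scalar products, modulo null sequences. The group $\Gamma$ acts on it termwise, by a representation $\pi_m$.

For $a\in L_C^{\otimes m}$ write $\theta[a]=\int a\,\theta\,dC^{\otimes m}$. Consider the linear map $a\mapsto(\theta^C_{T,m}[a])_T\in\widehat H_m$. Summing over finitely many vectors of an orthonormal basis and using \eqref{eq:bounds}, we see that it is Hilbert--Schmidt. So it equals $a\mapsto\theta^C_m[a]$ for some $\theta^C_m\in L_C^{\otimes m}\otimes\widehat H_m$, and $\sum_m\|\theta^C_m\|^2\le b^2$.

Let $H_m$ be the set of $\xi\in\widehat H_m$ for which $F\mapsto\pi_m(F)\xi$ is continuous. It is a closed subspace. It is invariant, because $\pi_m(F)\pi_m(h)=\pi_m(h\circ F)$. It contains every $\theta^C_m[a]$, by \eqref{eq:bounds}.

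\emph{Step 3: passing to the limit.} Let $M_\gamma:L_C\to L_{C'}$ be the contraction given by $(M_\gamma a)(V)=\E[a(U)\mid V]$. The $m$th term of \eqref{eq:cop} is
\begin{equation}\label{eq:markov}
\big\langle(M_\gamma^{\otimes m}\otimes\pi_m(F))\theta^C_m,\ (1\otimes\pi_m(G))\theta^{C'}_m\big\rangle,
\end{equation}
and the same holds at finite $T$.

Suppose first that $M_\gamma$ has finite rank and $\|M_\gamma\|<1$. By the singular value decomposition, the $m$th term at finite $T$ is a finite linear combination of numbers $\langle\pi(F)\theta^C_{T,m}[a],\pi(G)\theta^{C'}_{T,m}[a']\rangle$. Neither the weights nor the functions $a,a'$ depend on $T$. So this term converges to \eqref{eq:markov} along the ultrafilter. It is bounded by $\|M_\gamma\|^mb^2$, so the whole sum converges too. This proves \eqref{eq:cop} for such $\gamma$.

For general $\gamma$, let $A,A'$ range over the dyadic cubes of side $2^{-l}$, and put
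\[
\gamma^{(l)}=\Big(1-\frac1l\Big)\sum_{A,A'}\gamma(A\times A')\,C(\cdot\mid A)\otimes C'(\cdot\mid A')+\frac1l\,C\otimes C'.
\]
These couplings of $C$ and $C'$ converge weakly to $\gamma$. Their operators are $(1-1/l)E'_lM_\gamma E_l$, where $E_l,E'_l$ are the conditional expectations given the cube. They have finite rank and norm less than one, and they converge strongly to $M_\gamma$. The left side of \eqref{eq:cop} passes to the limit by continuity, and the right side by \eqref{eq:markov} and dominated convergence. \qed
\end{proof}

\subsection{Expansion in the margins}

It remains to identify the representations $\pi_m$. We attach a random set to each vector, in the manner of the spectral sets of continuous products \cite{tsirelson}, and we show that continuity forces this set to be finite.

We use Mackey's imprimitivity theorem \cite[Chapter 6]{folland}. Let a second countable locally compact group $A$ act unitarily and continuously on a separable Hilbert space. Suppose this space carries a covariant projection-valued measure on $A/A_0$, where $A_0$ is a closed subgroup. Then, up to unitary equivalence, the action is induced from a unitary representation of $A_0$, and the projections are the multiplications by indicator functions.

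\begin{theorem}\label{thm:rep}
Every continuous representation $\pi$ of $\Gamma$ is unitarily equivalent to the representation $\varphi\mapsto R_\varphi$ on $\bigoplus_{n\in\mathbb N^p}L^2(\Delta_n;\cK_n)$, for some twists $(\sigma_n,\cK_n)$.
\end{theorem}

\begin{proof}
The conclusion is stable under direct sums, and $\pi$ is a direct sum of cyclic representations. Since $\Gamma$ is separable, we may assume that the space $H$ of $\pi$ is separable.

The group $\Gamma$ acts on the disjoint union $\mathbb I$ of $p$ copies of $(0,1)$. The finite subsets of $\mathbb I$ form the space $\bigsqcup_n\Delta_n$. Let $O\subset\mathbb I$ be a finite union of open intervals. Write $\Gamma_O$ for the subgroup of maps equal to the identity outside $O$, and $P_O$ for the orthogonal projection on the vectors fixed by $\Gamma_O$. Groups of disjoint intervals commute. So their projections commute, and $P_O$ is the product of the projections of the components of $O$.

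\emph{Step 1: cutting an interval.} We claim that
\begin{equation}\label{eq:cut}
P_{(s,t)}=P_{(s,c)}P_{(c,t)}\qquad(s<c<t).
\end{equation}
Let $\xi$ be fixed by $S=\Gamma_{(s,c)}\Gamma_{(c,t)}$, which is the stabilizer of $c$ in $\Gamma_{(s,t)}$. The function $\varphi\mapsto\|\pi(\varphi)\xi-\xi\|$ on $\Gamma_{(s,t)}$ is constant on the double cosets of $S$. The set $\{\varphi:\varphi(c)>c\}$ is a single double coset, because $S$ is transitive on $(c,t)$. Its closure contains the identity, so the function vanishes on it. The same holds for $\{\varphi:\varphi(c)<c\}$. Thus $\xi$ is fixed by $\Gamma_{(s,t)}$, which proves \eqref{eq:cut}. By cutting at all endpoints, we see that all the $P_O$ commute.

\emph{Step 2: small sets.} For each $\xi$ and $\varepsilon>0$ there is $\eta>0$ such that
\begin{equation}\label{eq:small}
|O|\le\eta\quad\Longrightarrow\quad\|\xi-P_O\xi\|\le\varepsilon.
\end{equation}
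Indeed, every $\varphi\in\Gamma_O$ satisfies $\|\varphi'-1\|_1\le2|O|$. For small $|O|$, the whole orbit of $\xi$ under $\Gamma_O$ therefore lies within $\varepsilon$ of $\xi$. So does $P_O\xi$, which is the point of least norm in the closed convex hull of this orbit.

\emph{Step 3: a finite random set.} Let $I$ range over the open dyadic intervals of $\mathbb I$. The projections $1-P_I$ have a joint spectral measure on families $(z_I)$ of zeros and ones. Call $I$ occupied if $z_I=1$. By \eqref{eq:cut}, almost surely an interval is occupied if and only if at least one of its halves is. So the number $N_k$ of occupied intervals of length $2^{-k}$ increases to a limit $N_\infty$.

Let $\mu$ be the spectral probability of a unit vector $\xi$. Form a set $O$ by selecting each dyadic interval of length $2^{-k}$ independently with probability $q\in(0,1)$. Its mean length is $pq$. By \eqref{eq:small} and Markov's inequality,
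\[
\int(1-q)^{N_k}\,d\mu=\E\|P_O\xi\|^2\ge(1-\varepsilon^2)(1-pq/\eta).
\]
As $k\to\infty$, the left side has a limit which is at most $\mu(N_\infty<\infty)$. Letting $q\to0$ and then $\varepsilon\to0$ shows that $N_\infty$ is almost surely finite.

The occupied intervals thus form finitely many nested chains, which shrink to a finite set $Z$. By \eqref{eq:small}, a given point is almost surely not in $Z$. Hence $Z$ avoids all dyadic points, including $0$ and $1$, and $I$ is occupied exactly when it meets $Z$. We obtain a projection-valued measure $E$ on $\bigsqcup_n\Delta_n$ such that
\begin{equation}\label{eq:void}
P_O=E(Z\cap O=\emptyset)
\end{equation}
when $O$ has dyadic endpoints. Approximating intervals from inside, with \eqref{eq:cut} and \eqref{eq:small}, extends \eqref{eq:void} to every $O$.

\emph{Step 4: covariance and locality.} Conjugating the subgroups gives $\pi(\varphi)P_{\varphi(O)}=P_O\pi(\varphi)$. The events in \eqref{eq:void} are stable under intersection and generate the Borel sets. Hence, for every Borel set $\mathcal B$,
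\begin{equation}\label{eq:covar}
\pi(\varphi)E(\varphi(\mathcal B))=E(\mathcal B)\pi(\varphi).
\end{equation}
In particular each space $E(\Delta_n)H$ is invariant. The action on $E(\Delta_0)H=P_{\mathbb I}H$ is trivial.

Now fix $n\ne0$. A \emph{box} is a product of $|n|$ open intervals, its sides, which is contained in $\Delta_n$. The sides of a box are disjoint in $\mathbb I$. We claim that
\begin{equation}\label{eq:local}
\varphi=\chi\text{ on the sides of a box }Q\quad\Longrightarrow\quad E(Q)\pi(\varphi)=E(Q)\pi(\chi).
\end{equation}
Indeed, $h=\chi^{-1}\circ\varphi$ lies in $\Gamma_O$, where $O$ is the complement of the closures of the sides. By \eqref{eq:void}, $E(Q)\le P_O$. Hence $E(Q)\pi(h)=E(Q)$, and $\pi(\varphi)=\pi(h)\pi(\chi)$ gives the claim.

\emph{Step 5: one box.} Fix a box $B$, and let $\Gamma_B$ be the product of the groups of its sides. It preserves $E(B)H$. Identify each side with $\R$ by an increasing smooth chart. The group $A$ of $|n|$-tuples of increasing affine maps of $\R$ then becomes a subgroup of $\Gamma_B$. The inclusion is continuous, by Scheff\'e's lemma.

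The group $A$ is transitive on $B\simeq\R^{|n|}$, with stabilizer $A_0=(0,\infty)^{|n|}$. By \eqref{eq:covar} and Mackey's theorem, $E(B)H\simeq L^2(\R^{|n|};\cK)$, where $E$ acts by indicators and
\[
(\pi(a)\Phi)(y)=\Big(\prod a'_{jk}\Big)^{1/2}\sigma(a')\,\Phi(a(y)),\qquad a\in A,
\]
for some twist $\sigma$. This is formula \eqref{eq:R}. By the chain rule it keeps its form in the original coordinates, if we transport functions by the operator \eqref{eq:R} of the charts. So there is a unitary map $\iota:E(B)H\to L^2(B;\cK)$ which carries $E$ to indicators and satisfies
\begin{equation}\label{eq:inter}
\iota\,\pi(\varphi)=R_\varphi\,\iota
\end{equation}
for $\varphi\in A$.

Suppose that $\varphi\in\Gamma_B$ is piecewise affine in the charts, with finitely many pieces. Up to a null set, $B$ is a finite union of boxes on each of which $\varphi$ agrees with an element of $A$. By \eqref{eq:local}, equation \eqref{eq:inter} holds for $\varphi$. Such maps are dense in $\Gamma_B$. To see this, interpolate a given map, in each chart, at the points of $2^{-l}\mathbb Z\cap[-l,l]$, and extend with slope one. The derivatives converge almost everywhere, hence in $L^1$ on the sides by Scheff\'e's lemma. By continuity, \eqref{eq:inter} holds on all of $\Gamma_B$.

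\emph{Step 6: all of $\Delta_n$.} View $L^2(B;\cK)$ inside $L^2(\Delta_n;\cK)$. We claim that
\begin{equation}\label{eq:coef}
\langle\pi(\chi)\xi,\zeta\rangle=\langle R_\chi\iota\xi,\iota\zeta\rangle\qquad(\chi\in\Gamma,\ \xi,\zeta\in E(B)H).
\end{equation}
By \eqref{eq:covar}, neither side changes when $\zeta$ is cut down to $B\cap\chi^{-1}(B)$. This set is empty or is a box. In the second case it is an increasing union of boxes $Q$ whose closures it contains, and we may assume $\zeta\in E(Q)H$. On the sides of $Q$, the map $\chi$ agrees with an element of $\Gamma_B$. So \eqref{eq:coef} follows from \eqref{eq:local} and \eqref{eq:inter}.

By \eqref{eq:coef}, the assignment $\pi(\chi)\xi\mapsto R_\chi\iota\xi$ preserves scalar products. Countably many boxes $\chi^{-1}(B)$ cover $\Delta_n$. So these vectors span dense subspaces of $E(\Delta_n)H$ and of $L^2(\Delta_n;\cK)$, and the assignment extends to the required equivalence. \qed
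\end{proof}

\begin{proof}[of necessity in Theorem~\ref{thm:main}]
By Proposition~\ref{prop:cop}, the map
\[
X\mapsto\big(\pi_m(F)\theta^C_m(U^1,\dots,U^m)\big)_m\in\bigoplus_mL^2(\Omega^m;H_m)
\]
has the same scalar products as $\Psi$, hence the same distances. Apply Theorem~\ref{thm:rep} to each $\pi_m$, and let $\Phi^C_{m,n}$ be the components of $\theta^C_m$. This gives (a), and \eqref{eq:main} on $\cV^\circ$. Condition (b) is (A4) for vectors with uniform margins. Both sides of \eqref{eq:main} are continuous in $(F,G)$, so the formula holds on $\cV$. \qed
\end{proof}

\section{Beyond $d_\theta$: what a scale-free geometry can measure}\label{sec:beyond}

\subsection{A dichotomy for $N$ univariate time series}

Let $p=1$ and let $d$ be admissible. The terms of \eqref{eq:main} with $n=0$ depend only on the copula $\gamma$. We denote their sum by $\dc^2(\gamma)$.

\medskip
\textbf{The weight of the margins.} We put $\delta=d(U,U+1)$, where $U$ is uniform on $[0,1]$. For $d_\theta$ it equals $\sqrt{1-\theta}$.

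\medskip
This number controls the whole effect of the margins. When it is positive, a Hellinger term is necessarily present.

\begin{proposition}\label{prop:hell}
There is an absolutely continuous cdf $\psi$ on $[0,1]$ such that, for all $X,Y\in\cV$,
\begin{equation}\label{eq:hell}
\dc^2(\gamma)+\delta^2d_0^2(\psi\circ F,\psi\circ G)\ \le\ d^2(X,Y)\ \le\ \dc^2(\gamma)+2\delta^2.
\end{equation}
In particular, $d$ depends only on the copula if and only if $\delta=0$.
\end{proposition}

\begin{proof}
If $fg=0$ and $n\ge1$, the ranges of $R_F$ and $R_G$ are orthogonal. Hence $\delta^2=2\sum_{m\ge0,n\ge1}\|\Phi_{m,n}\|^2$, which gives the upper bound.

For the lower bound we may assume $\delta>0$. For $n\ge1$ and $x\in\Delta_n$ put
\[
w(x)=\frac{2}{\delta^2}\sum_m\E\|\Phi_{m,n}(U^1,\dots,U^m;x)\|^2.
\]
This is the density of a nonempty finite random set $Z$. The density of $F^{-1}(Z)$ is $w_F=J_F\cdot(w\circ F)$. For each $x$, apply the reverse triangle inequality in $\bigoplus_mL^2(\Omega^m;\cK_{m,n})$. We get
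\[
d^2(X,Y)-\dc^2(\gamma)\ge\frac{\delta^2}{2}\sum_{n\ge1}\int_{\Delta_n(\R)}\big(\sqrt{w_F}-\sqrt{w_G}\big)^2.
\]
Let $\psi$ be the cdf of a point chosen uniformly in $Z$. A point chosen uniformly in $F^{-1}(Z)$ has cdf $\psi\circ F$. Choosing a point is a Markov kernel, so it cannot increase the Hellinger distance. \qed
\end{proof}

Next we hide a change of margin at a fine scale. This is a classical device for lower bounds on functionals of a density; see \cite{devroye,donoho}.

\medskip
\textbf{Hidden margins.} Fix integers $l,q$ and a multiple $k$ of $l$. Let $U$ be uniform. Given $U$, let $V$ and $V'$ be independent and uniform on the interval $[i/l,(i+1)/l)$ which contains $U$. Cut $[0,1)$ into $k$ equal cells and each cell into $q$ equal parts. Choose one part in each cell, uniformly and independently. Let $G$ be the cdf of the uniform law on the union of the chosen parts.

\begin{proposition}\label{prop:hide}
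Averaged over $G$, the law of $T$ observations of $(U,G^{-1}(V),V')$ is within $T^2/k$, in total variation, of the law of $T$ observations of $(U,V,V')$. For every absolutely continuous cdf $\psi$ on $[0,1]$, $d_0(\psi,\psi\circ G)\to1$ as $q\to\infty$, uniformly in $k$ and $G$.
\end{proposition}

\begin{proof}
Write $V=(i+W)/k$ with $i=\lfloor kV\rfloor$. Then $W$ is uniform and independent of $(U,V',i)$. If $e_i\in\{0,\dots,q-1\}$ is the part chosen in cell $i$, then $G^{-1}(V)=(i+(e_i+W)/q)/k$. Outside an event of probability at most $T^2/k$, the $T$ observations fall in distinct cells. Their values of $(e_i+W)/q$ are then independent and uniform, like those of $W$. This proves the first claim.

The law $\psi\circ G$ is carried by a set $S$ of Lebesgue measure $1/q$. By the Cauchy--Schwarz inequality, $1-d_0^2(\psi,\psi\circ G)\le(\int_S\psi')^{1/2}$. This tends to $0$ uniformly in $S$. \qed
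\end{proof}

Say that a partition of $X_1,\dots,X_N$ has \emph{contrast} $c$ if every distance between clusters exceeds every distance within a cluster by at least $c$. A linkage algorithm is space-conserving if its distance between two clusters lies between the smallest and the largest pairwise distance. Single, Average and Complete Linkage are examples. Stopped at the right number of clusters, such an algorithm recovers every partition which has positive contrast in its input \cite{source}.

\begin{theorem}\label{thm:dich}
Let $d$ be an admissible distance between random variables.
\begin{enumerate}[(a)]
\item Suppose $\delta=0$. For each $c>0$ there is $L=L(d,c)$ with the following property. Whatever the law of $X_1,\dots,X_N\in\cV$, a space-conserving algorithm run on the estimates $\dc(\gamma_T)$ recovers a partition of contrast $c$ with probability at least $1-LN^2e^{-T/L}$.
\item Suppose $\delta>0$, and let $T$ be arbitrary. Every estimator of $d(X,Y)$ from $T$ observations has worst-case mean absolute error at least $\delta/2$. For each $c\in(0,\delta)$, every clustering procedure has worst-case error probability at least $1/2$ over the triples of variables which form two clusters of contrast $c$.
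\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix a pair of variables and cut the unit square into $l^2$ equal squares. By Hoeffding's inequality, with probability at least $1-2l^2e^{-2T\eta^2}$, the frequency of $(U^t,V^t)$ in each square is within $\eta$ of its probability. Each normalized rank is then within $O(1/l+l^2\eta)$ of the corresponding $U^t$ or $V^t$. So the Wasserstein distance $W_1(\gamma_T,\gamma)$ is $O(1/l+l^2\eta+1/T)$, with an absolute constant.

The function $d=\dc$ is uniformly continuous on the compact set of copulas. Hence there are $l,\eta,T_0$, depending only on $d$ and $c$, which make the error smaller than $c/2$ for $T\ge T_0$. A union bound over pairs concludes. Enlarging $L$ covers $T<T_0$.

(b) Fix a small $\varepsilon>0$ and use hidden margins. By joint continuity, choose $l$ with $d(U,V)=d(U,V')\le\varepsilon$. By Propositions~\ref{prop:hell} and~\ref{prop:hide}, choose $q$ so that $G^{-1}(V)$ is at distance at least $\delta-\varepsilon$ from every uniform variable, for all $k$ and $G$.

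Samples of $(U,V)$ and of $(U,G^{-1}(V))$, with $G$ random, can be coupled so as to agree with probability at least $1-T^2/k$. The two mean errors of an estimator therefore add up to at least $(\delta-2\varepsilon)(1-T^2/k)$. Let $k\to\infty$ and then $\varepsilon\to0$.

The triple $(U,G^{-1}(V),V')$ has the partition $\{1,3\},\{2\}$, with contrast $\delta-2\varepsilon\ge c$. The triple $(U,V,G^{-1}(V'))$ has the partition $\{1,2\},\{3\}$. Both averaged sample laws are within $T^2/k$ of the same law. So the two averaged probabilities of success add up to at most $1+2T^2/k$, and we let $k\to\infty$. \qed
\end{proof}

Part (b) is about uniformity. For each fixed law, $D(\gamma_T,\widehat F,\widehat G)$ converges to $d(X,Y)$ when the margins are estimated consistently in $L^1$, which is possible for every density \cite{devroye}. What fails is the choice of a window length that works for all laws.

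One might hope to avoid this by dropping the continuity axiom. The next result shows that this does not help.

\begin{theorem}\label{thm:free}
Let $p=1$ and let $d$ satisfy only (A1), (A2) and (A3). Suppose that some estimators of $d(X,Y)$ converge in probability, uniformly over the pairs $(X,Y)$ with a joint density. Then, on these pairs, $d$ depends only on the copula.
\end{theorem}

\begin{proof}
Choose $T$ so that the error exceeds $\varepsilon$ with probability at most $1/4$ under every joint density. If two such laws are at total variation distance less than $1/(2T)$, some sample is accurate for both, so their values of $d$ differ by at most $2\varepsilon$. Thus $d$ is continuous in total variation on joint densities.

Fix $l$. For $X\in\cV$ put $X^*=F^{-1}((\lfloor lU\rfloor+W)/l)$, where $W$ is a new independent uniform variable at each use. The pair $(X^*,Y^*)$ has a joint density. It is a mixture of the products of the densities $l\,\mathbf 1_I(F)f$ and $l\,\mathbf 1_{I'}(G)g$, with weights $\gamma(I\times I')$, where $I,I'$ are grid intervals of length $1/l$. This density is $L^1$-continuous in $(\gamma,F,G)$.

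Let $X^*,X^{**}$ be two such randomizations of $X$. By (A2), $d(X^*,X^{**})$ takes the same value $c_l$ for all smooth positive densities $f$. By continuity it does so for all $f$. Define
\[
\tilde d_l^{\,2}(X,Y)=d^2(X^*,Y^*)-c_l^2.
\]
Given finitely many variables, average $\Psi$ over $r$ randomizations of each. The squared distance between two different averages is $d^2(X^*,Y^*)-(1-1/r)c_l^2$. Letting $r\to\infty$ shows that $\tilde d_l^{\,2}$ is conditionally negative definite. It vanishes on the diagonal, so $\tilde d_l$ is Hilbertian by Schoenberg's theorem \cite{schoenberg}. It inherits (A1) and (A2), and it satisfies (A4) by the continuity just noted. So $\tilde d_l$ is admissible. Let $\delta_l$ be its weight of the margins.

Take $X=U$ and $Y=G^{-1}(U)$, with $G$ a hidden margin. Then $(X^*,Y^*)$ has the law of the pair $(U,G^{-1}(V))$ of Proposition~\ref{prop:hide}, and $c_l=d(U,V)$. For $q$ large, Proposition~\ref{prop:hell} applied to $\tilde d_l$ gives
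\[
d^2(U,G^{-1}(V))\ge d^2(U,V)+\delta_l^2/2\qquad\text{for all }k\text{ and }G.
\]
If $\delta_l>0$, this contradicts uniform estimation, by Proposition~\ref{prop:hide} with $k\to\infty$. So $\delta_l=0$, and $d(X^*,Y^*)$ depends only on $\gamma$, for all $X$ and $Y$.

Finally, if $(X,Y)$ has a joint density, so has $\gamma$. Its averages over the grid squares converge to it in $L^1$ as $l\to\infty$. Hence $(X^*,Y^*)\to(X,Y)$ in total variation, and $d(X^*,Y^*)\to d(X,Y)$. \qed
\end{proof}

\begin{example}[Both hypotheses are needed]
The Kolmogorov distance $\sup|F-G|$ is scale-free. The distance $(\E|\tanh X-\tanh Y|^2)^{1/2}$ is Hilbertian. Both see the margins and can be estimated uniformly. By Theorem~\ref{thm:free}, no distance has all four of these properties.
\end{example}

\subsection{Which dependence coefficients give correlation matrices?}

Let $\kappa$ be a continuous real function of the bivariate copula, equal to $0$ at independence and to $1$ at comonotonicity. To replace Pearson's coefficient in a risk model, it must produce symmetric positive semidefinite matrices $(\kappa(X_i,X_j))$ for all random variables. We then call $\kappa$ positive semidefinite. Recall that $\|M_\gamma\|$ is the maximal correlation of the pair.

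\begin{proposition}\label{prop:psd}
The coefficient $\kappa$ is positive semidefinite if and only if
\[
\kappa(\gamma)=\sum_{m\ge1}\mathrm{Re}\,\E\big\langle\Phi_m(U^1,\dots,U^m),\Phi_m(V^1,\dots,V^m)\big\rangle
\]
for Hilbert-valued functions $\Phi_m$, centred in each argument, with $\sum_m\|\Phi_m\|^2=1$. If moreover $\kappa\ge0$, then $\kappa(\gamma)\le\|M_\gamma\|^2$.
\end{proposition}

\begin{proof}
The formula clearly gives Gram matrices. Conversely, $\sqrt{2-2\kappa}$ is admissible with $\delta=0$. Expanding the squares in \eqref{eq:main} gives the formula, and the value at independence gives the normalization.

The $m$th term is at most $\|M_\gamma\|^m\|\Phi_m\|^2$ in absolute value. For a bounded real centred function $a$, the copula with density $1-\varepsilon a(u)a(v)$ therefore has $\kappa=-\varepsilon\|\int a\Phi_1\|^2+O(\varepsilon^2)$. So $\kappa\ge0$ forces $\Phi_1=0$, and the bound follows. \qed
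\end{proof}

\begin{example}[Transport coefficients]
In \cite{transport,source}, dependence is measured by the position of $\gamma$ between the independence copula and target copulas such as perfect dependence. Consider the ratio $s/(s+s')$, where $s$ and $s'$ are the Wasserstein distances from $\gamma$ to independence and to the nearest target. It is at least a constant times $|\rho_S|$, because $(u,v)\mapsto uv$ is Lipschitz. The copula with density $1+3r(2u-1)(2v-1)$ has $\rho_S=r$ and $\|M_\gamma\|=|r|$. Letting $r\to0$ shows that this coefficient is not positive semidefinite.
\end{example}

\subsection{Can copula, margins and linkage be separated?}

\subsubsection{Copula and margins.}
The square of $d_\theta$ is a function of the copula plus a function of the margins. Among admissible distances, this property can be tested on one triangle.

\begin{proposition}
Let $p=1$, let $d$ be admissible, and let $U,V$ be independent and uniform. Then $d^2$ is the sum of a function of $\gamma$ and a function of $(F,G)$ if and only if
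\[
d^2(U,V+1)=d^2(U,V)+d^2(V,V+1).
\]
This holds exactly when $\Phi_{m,n}=0$ for all $m,n\ge1$.
\end{proposition}

\begin{proof}
Such a splitting implies the identity, since $d(V,V)=0$. By \eqref{eq:main}, the right side minus the left side equals $2\sum_{m,n\ge1}\|\Phi_{m,n}\|^2$. If this vanishes, only terms with $n=0$ or $m=0$ remain, and they give the splitting. \qed
\end{proof}

For multivariate laws, \cite{source} asks which divergences split into a divergence between the copulas plus divergences between the margins. An elementary argument excludes the affine invariant ones. These include the Fisher--Rao distance, its square, and every $f$-divergence which is finite on Gaussian laws and separates them.

\begin{proposition}
Let $p\ge2$. Let $\mathcal D$ be a real function of pairs of nondegenerate Gaussian laws on $\R^p$, invariant under invertible affine maps. Suppose that $\mathcal D=\mathcal D_0(C,C')+\sum_j\mathcal D_j(F_j,G_j)$, where each term vanishes on equal arguments. Then $\mathcal D=0$ on all pairs with the same covariance matrix.
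\end{proposition}

\begin{proof}
By invariance, $\mathcal D(\mathcal N(0,\Sigma),\mathcal N(\mu,\Sigma))=\lambda(\mu^\top\Sigma^{-1}\mu)$ for some function $\lambda$. By the splitting, this value is the same for all correlation matrices $\Sigma$. Take $\mu=(t,0,\dots,0)$, and let the only nonzero correlation be $\Sigma_{12}=r$. Then $\lambda(t^2/(1-r^2))=\lambda(t^2)$, so $\lambda$ is constant on $(0,\infty)$. For $\Sigma=I$ and $\mu=(1,1,0,\dots,0)$, the splitting gives $\lambda(2)=2\lambda(1)$. So the constant is zero. \qed
\end{proof}

\subsubsection{The linkage function.}
Let $X$ have a joint density. Let $\Lambda(X)$ be the vector of its successive conditional cdfs, evaluated at $X$. It is uniform on the cube. The linkage function of $(X,Y)$ is the law of $(\Lambda(X),\Lambda(Y))$ \cite{linkage}. It is suggested in \cite{source} as a means of isolating the dependence between two vectors from the dependence inside each. No continuous distance can use it in this way.

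\begin{proposition}
Let $p\ge2$ and let the pseudo-distance $d$ satisfy (A1) and (A4). Suppose that, when $X$ and $Y$ each have a joint density, $d(X,Y)$ depends only on their linkage function. Then, for such vectors, it depends only on the copula of the first coordinates $(X_1,Y_1)$.
\end{proposition}

\begin{proof}
A uniform vector $W$ satisfies $\Lambda(W)=W$, so $d(X,Y)=d(\Lambda(X),\Lambda(Y))$. Write $\{\cdot\}$ for the fractional part, and put $\tau W=(W_1,\{2W_2\},\dots,\{2W_p\})$. Let $e\in\{0,\dots,2^{p-1}-1\}$ encode the first binary digits of $W_2,\dots,W_p$. Define
\[
W^{(k)}=\Big(\frac{\lfloor kW_1\rfloor+2^{1-p}(e+\{kW_1\})}{k},\ W_2,\dots,W_p\Big).
\]
Its first coordinate is uniform and within $1/k$ of $W_1$. It determines $e$, and it is independent of $(\{2W_2\},\dots,\{2W_p\})$. Hence $W^{(k)}$ has a joint density and uniform margins, $W^{(k)}\to W$, and
\[
\Lambda(W^{(k)})=\big(W^{(k)}_1,\{2W_2\},\dots,\{2W_p\}\big)\to\tau W.
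\]
By (A4), $d(W,\tau W)=\lim_kd(W,W^{(k)})=0$. Iterating gives $d(W,\tau^lW)=0$ for all $l$.

As $l\to\infty$, the pair $(W,\tau^lW)$ converges in law to $(W,(W_1,Z))$, where $Z$ is uniform on $[0,1]^{p-1}$ and independent of $W$. By joint continuity, $d(W,(W_1,Z))=0$. For two uniform vectors $W,W'$, take $Z$ independent of both. Then $d(W,W')=d((W_1,Z),(W'_1,Z))$, which depends only on the law of $(W_1,W'_1)$. \qed
\end{proof}

\section{Discussion}

Formula \eqref{eq:main} describes every continuous scale-free Hilbertian geometry of dependent random vectors. The distance $d_\theta$ combines two of its simplest terms. The other terms allow one to weight the tails, to use higher-order rank statistics, or to let dependence and margins interact. For vectors, the dependence between $X$ and $Y$ enters through the terms with $m\ge1$, and the dependence inside each vector through the index $C$.

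For practice, Theorems~\ref{thm:dich} and~\ref{thm:free} show that the density estimation required by $d_\theta$ cannot be removed by a better formula. To cluster on margins with a guaranteed window length, one must restrict the margins, fix a scale, or give up the scalar product.

We have assumed independent observations and margins without atoms. We leave open the corresponding classification for serially dependent series, and the rates at which a general admissible distance can be estimated over smooth margins.

\end{document}
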